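# THE PRICE OF CONDITIONALITY IN MIXED GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in a compact set $\Sigma\subset L_2$ is observed in white noise with random variance $V/n$. Since $V$ is ancillary, Fisher's principle forbids any use of its law, whereas the minimax linear filter of Delattre and Hoffmann does use it. We determine the cost of obeying the principle under squared-error loss.

Let $V\ge1$ be constant in time and let $\Sigma$ be a convex subset of the unit ball, of dimension $d\le\infty$. Then one estimator is minimax within a factor $C\log^*(n\wedge d)$ for all laws of $V$ at once, where $\log^*$ is the iterated logarithm. This order is sharp in the worst case over $\Sigma$.

If the law is fixed as $n\to\infty$ and $\Sigma$ is convex and infinite-dimensional, one sequence of estimators attains the exact asymptotic minimax risk for all positive continuous variance processes with integrable supremum. For general convex sets, moments of every order below one do not suffice. For $V$ constant in time, we also give a metric formula for the minimax risk over any compact set, up to universal factors in the risk and in the noise level.

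*Key words and phrases.* Mixed normality, ancillary statistics, conditionality principle, minimax estimation, Pinsker bound, aggregation, majorizing measures.

*AMS Classification:* 62C20, 62G05, 62A01.

## 1. Mixed Gaussian white noise

**1.1. Random information.** In many experiments the amount of information is random but observed. Delattre and Hoffmann (2001) proposed the following nonparametric prototype:

$$dX_t=f(t)\,dt+\sqrt{V_t/n}\;dW_t,\qquad t\in[0,1].\tag{1}$$

Here $W$ is a Brownian motion and $V$ is a positive continuous process independent of $W$. The process $V$ is observed and its law $\mathcal L(V)$ does not involve $f$, so it is ancillary.

They extended the bound of Pinsker (1980) to (1) and met an unexpected effect. Inserting the observed variance into Pinsker's filter is not asymptotically minimax, and the best linear filter depends on all of $\mathcal L(V)$. They read this as a conflict, in infinite dimension, between minimax theory and Fisher's principle.

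**1.2. Formal definition.** Let $\Sigma\subset L_2([0,1])$ be compact, with diameter $\Delta>0$. For a nonnegative penalty $\Phi$, set

$$\mathbf R_n(F)[\Phi]=\sup_{f\in\Sigma}E^n_f\int_0^1|F(t)-f(t)|^2\,\Phi(t,V)\,dt,\qquad \mathbf M_n[\Phi]=\inf_F\mathbf R_n(F)[\Phi].\tag{2}$$

We omit $\Phi$ when $\Phi\equiv1$. An estimator is a measurable function of $(X,V)$. We allow auxiliary randomization, which can always be removed by Jensen's inequality.

**1.3. Objectives.** The infimum in (2) is taken with $\mathcal L(V)$ known. The conditionality principle (Cox, 1958; Birnbaum, 1962) requires instead that

*the rule applied after seeing $V$ does not depend on the probabilities of the values that did not occur.*

The failure of the plug-in filter leaves open whether another rule of this kind succeeds. Two questions arise. First, can one sequence of estimators be asymptotically minimax for every law? Second, how large is the unavoidable loss at a given $n$? For $V$ constant in time, we measure this loss by the *price of conditionality*

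$$\kappa_n(\Sigma)=\inf_F\ \sup_{\mathcal L(V):\,V\ge1}\ \frac{\mathbf R_n(F)}{\mathbf M_n}.\tag{3}$$

The normalization $V\ge1$ makes $1/n$ the smallest possible noise level.

## 2. The price of conditionality

**2.1. Earlier work.**

2.1.1. *Ancillarity paradoxes.* Brown (1990) showed that admissibility can be lost on averaging over an ancillary, and He (1990) studied a related paradox for multinomial estimation. Azriel (2019) showed that the design law helps to estimate the noise variance in high-dimensional regression. In classification, Golovnev, Pál and Szörényi (2019) proved that knowing the design law can save an unbounded factor. Our lower bound shares with theirs the idea that the law of the ancillary indicates which parameters matter.

2.1.2. *Minimax risk over general sets.* For deterministic noise, minimax rates are governed by local entropy; see Birgé (1983) and, for bounded convex sets, Neykov (2023). For random information, Pathak, Wainwright and Xiao (2024) determined the minimax risk over ellipsoids up to constants, with an estimator tuned to the law of the information. Zadik (2026) proved that the largest Bayes risk, integrated against Lebesgue measure in the signal-to-noise ratio, is equivalent to the majorizing measure functional of Talagrand (1987). In our terms this concerns one particular mixing measure.

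**2.2. Main results.** For $x\ge1$, let $\log^*x$ be the least $k\ge1$ such that $k$ applications of $\log_2$ bring $x$ to a value at most $1$. Theorem 1 states that

$$\sup_\Sigma\kappa_n(\Sigma)\asymp\log^*(n\wedge d),$$

the supremum being over compact convex subsets of the unit ball of dimension at most $d$. So no universal constant reconciles conditionality with minimaxity, but on convex sets the loss grows extremely slowly.

Theorem 4 answers the first question in the full model (1). For every infinite-dimensional compact convex set, a single sequence of estimators is asymptotically minimax, with the exact constant, for all $\mathcal L(V)$ and all continuous positive $\Phi$ satisfying a first moment condition. Thus the need to know $\mathcal L(V)$, which Delattre and Hoffmann inferred from linear filters, disappears for nonlinear estimators. Theorem 2 shows that on one convex set, laws just short of a first moment make every sequence lose an unbounded factor.

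Theorem 3 identifies the benchmark $\mathbf M_n$ itself, for any compact set and any $V$ constant in time. For Pareto variances of index $1/2$, the averaged conditional minimax risk is governed by Dudley's entropy integral and the unconditional one by Talagrand's functional.

Our estimators are built from nearly minimax rules, and we make no claim about computation. The set used in the lower bounds is constructed for that purpose.

**2.3. Organization of the paper.** Section 3 treats variances constant in time and Section 4 treats variance processes. The main proofs are in Section 5. The appendix contains the computation for Pareto laws.

## 3. The homogeneous case

**3.1. Preliminaries.** Let $P_{f,v}$ be the law of $dX=f\,dt+\sqrt v\,dW$, and put $r(F;f,v)=E_{f,v}\|F(X,v)-f\|^2$. For a finite measure $\Lambda$ on $(0,\infty)$, write

$$R(F,\Lambda)=\sup_{f\in\Sigma}\int r(F;f,v)\,\Lambda(dv),\qquad M(\Lambda)=\inf_FR(F,\Lambda),\qquad m(v)=M(\delta_v).$$

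When $V_t\equiv V$ and $\Phi=\Phi(V)$, we recover (2) by taking for $\Lambda$ the law of $V/n$ weighted by $\Phi$. By homogeneity, the supremum in (3) is that of $R(F,\Lambda)/M(\Lambda)$ over all nonzero finite $\Lambda$ on $[1/n,\infty)$.

3.1.1. *Standard tools.* Adding independent noise raises the variance to any larger function of $t$. We can also *split* an observation with variance function $v$ (Nemirovski, 2000). If $W'$ is an independent Brownian motion, then

$$X'=X+\varepsilon^{1/2}\textstyle\int_0^\cdot\sqrt v\,dW',\qquad X''=X-\varepsilon^{-1/2}\int_0^\cdot\sqrt v\,dW'$$

are independent observations of $f$, with variances $(1+\varepsilon)v$ and $(1+1/\varepsilon)v$.

For any statistic $S$ and vectors $x,y$, the two-point inequality reads

$$E_{f,v}\|S-x\|^2+E_{g,v}\|S-y\|^2\ge\|x-y\|^2\,P\Big(\mathcal N(0,1)>\frac{\|f-g\|}{2\sqrt v}\Big).\tag{4}$$

In particular $m(\Delta^2)\ge\Delta^2/7$.

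We use the minimax theorem in the following form (Le Cam, 1986, Chapter 2). In a dominated experiment with compact metric action space and loss continuous in the action, the risk functions form a convex set, compact for pointwise convergence. Hence the minimax risk is the supremum of the Bayes risks, and the same holds for a finite sum of such problems. Our action space is the closed convex hull of $\Sigma$.

Let $b_\pi(v)$ be the Bayes risk at level $v$ of a prior $\pi$ on $\Sigma$. It is nondecreasing in $v$, and

$$M(\Lambda)=\sup_\pi\int b_\pi\,d\Lambda.\tag{5}$$

Thus $M$ is monotone, positively homogeneous and subadditive in $\Lambda$.

3.1.2. *Consequences of convexity.*

**Lemma 1.** *Let $\Sigma$ be convex.*

(1) *Let $a\ge1$. Then $m(v)\le m(av)\le a\,m(v)$. If $\Lambda'$ is the image of $\Lambda$ under a map $\tau$ with $\tau(v)\le av$, then $M(\Lambda')\le aM(\Lambda)$.*

(2) *For countably many positive numbers $z_j,a_j$ with $\sum_ja_j\le1$,*

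$$\int\sup_j\frac{m(z_j)}{z_j}\min(v,a_j^2z_j)\,\Lambda(dv)\le4M(\Lambda).$$

*Proof.* (1) Let $\pi'$ be the image of $\pi$ under a homothety of ratio $a^{-1/2}$ centred in $\Sigma$. It is a prior on $\Sigma$, and $b_\pi(av)=a\,b_{\pi'}(v)$. Apply (5).

(2) Choose $\pi_j$ with $b_{\pi_j}(z_j)\ge(1-\varepsilon)m(z_j)$. Draw independent $\theta_{ji}\sim\pi_j$ for $i\ge1$. Let $\pi$ be the law of the convex combination that gives weight $a_j2^{-i}$ to $\theta_{ji}$ and the remaining weight to a fixed point of $\Sigma$. Revealing all the components but one can only lower the Bayes risk, so

$$b_\pi(v)\ge a_j^24^{-i}\,b_{\pi_j}(4^iv/a_j^2)\quad\text{for all }i,j.$$

Take the least $i\ge1$ with $a_j^24^{-i}z_j\le v$. Then $a_j^24^{-i}z_j\ge\frac14\min(v,a_j^2z_j)$, and the last factor above is at least $(1-\varepsilon)m(z_j)$. Integrate and let $\varepsilon\to0$. □

For convex $\Sigma$, let $F^c$ be the estimator that raises $v$ to the next power of two, say $u$, and then applies a rule of maximal risk at most $2m(u)$. It satisfies $r(F^c;f,v)\le4m(v)$ on $\Sigma$.

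3.1.3. *Exponential weights.* Let $\mu$ be a compactly supported probability on $L_2$ and let $0<\alpha<1$. Denote by $F_{\mu,\alpha}$ the mean of the probability proportional to

$$\exp\Big\{\frac\alpha v\Big(\int g\,dX-\tfrac12\|g\|^2\Big)\Big\}\mu(dg).$$

Define also

$$Q_\mu(f,v)=\frac{\int\|g-f\|^2e^{-\|g-f\|^2/(2v)}\mu(dg)}{\int e^{-\|g-f\|^2/(2v)}\mu(dg)}.$$

The next lemma is known. Versions with leading constant one are due to Leung and Barron (2006) for the first part, and to Mourtada, Vaškevičius and Zhivotovskiy (2023), following Catoni (2004), for the second. We include a short proof.

**Lemma 2.** *Let $f\in L_2$.*

(1) *If $\mu$ is uniform on $g_1,\dots,g_N$, then*

$$r(F_{\mu,\alpha};f,v)\le\frac1{1-\alpha}\Big(\min_j\|g_j-f\|^2+\frac{2v}\alpha\log N\Big).$$

(2) *For any $\mu$, $r(F_{\mu,1/2};f,v)\le3Q_\mu(f,8v)$.*

*Proof.* Consider the concave functions

$$\psi(s)=-\log\int e^{-s\|g-f\|^2}\mu(dg),\qquad\Psi(s)=-\log\int e^{\alpha v^{-1/2}\int(g-f)dW-s\|g-f\|^2}\mu(dg).$$

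Put $s_0=\alpha/(2v)$ and $h=\alpha^2/(2v)$. Jensen's inequality gives $\|F_{\mu,\alpha}-f\|^2\le\Psi'(s_0)$ and $\psi(s-h)\le E\Psi(s)\le\psi(s)$. Bounding $\Psi'(s_0)$ by the slope of the chord over $[s+h,s_0]$ yields

$$r(F_{\mu,\alpha};f,v)\le\frac{\psi(s_0)-\psi(s)}{s_0-h-s},\qquad0\le s<s_0-h.$$

For (1), take $s=0$ and use $\psi(s_0)\le s_0\min_j\|g_j-f\|^2+\log N$. For (2), take $s=1/(16v)$ and use $\psi(s_0)-\psi(s)\le(s_0-s)\psi'(s)$, with $\psi'(s)=Q_\mu(f,8v)$. □

**3.2. The order of the price.**

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $n\ge1$ and $1\le d\le\infty$,*

$$c\log^*(n\wedge d)\le\sup_\Sigma\kappa_n(\Sigma)\le C\log^*(n\wedge d).$$

*The supremum is over compact convex subsets of the unit ball, with at least two points and affine dimension at most $d$. For each such set, one estimator $F(X,V/n)$ gives the upper bound for all $n$. For $d=\infty$, one symmetric set $\Sigma^\circ$ gives the lower bound for all $n$.*

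The proof is in Sections 5.1 and 5.2. We now describe $\Sigma^\circ$. For integers $u\ge1$, put

$$d_u=2^{u^2},\qquad v_u=2^{-u^4-1}.$$

Comparison with geometric series gives

$$1+\sum_{w<u}d_w\le2^{(u-1)^2+1}=4^{1-u}d_u,\qquad\sum_{w>u}d_wv_w\le v_u.\tag{6}$$

Choose mutually orthogonal subspaces $H_u\subset L_2$, each identified with $\mathbb R^{d_u}$.

Build a tree on the positive integers, with root $1$ and nodes numbered generation by generation, in which $u$ has $2^{d_u}$ children. Label the children $w$ of $u$ by the distinct sign vectors $s(w)\in\{-1,1\}^{d_u}\subset H_u$. To a ray $\omega=(u_1=1,u_2,\dots)$ attach a signal and a sequence of mixing measures:

$$f_\omega=\sum_{j\ge1}\sqrt{v_{u_j}}\;s(u_{j+1}),\qquad\Lambda_{\omega,\ell}=\sum_{j=1}^\ell\frac{\delta_{v_{u_j}}}{d_{u_j}v_{u_j}}.$$

Let $\Sigma^\circ$ be the closed convex hull of the $\pm f_\omega$. The component in $H_u$ of any of its elements has squared norm at most $d_uv_u$. By (6), $\Sigma^\circ$ is therefore compact and lies in the unit ball.

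Let $U_\ell$ be the last node of generation $\ell$, so that $U_1=1$. Let $\Sigma^\circ_\ell$ be the orthogonal projection of $\Sigma^\circ$ on $\bigoplus_{u\le U_\ell}H_u$.

**Proposition 1.** *Let $\Sigma$ be $\Sigma^\circ$ or $\Sigma^\circ_\ell$.*

(1) *For every ray $\omega$, $M(\Lambda_{\omega,\ell})\le3$.*

(2) *For every estimator $F$, there is a ray $\omega$ with $R(F,\Lambda_{\omega,\ell})\ge\ell/4$.*

*Remark 1.* The observed variance identifies one node, while its law identifies the way the ray continues. An estimator that knows the ray can bet on it at every node, and any given signal makes it lose that bet at most once.

*Proof.* We treat $\Sigma^\circ$. The same estimates hold for the projected signals.

(1) At level $v_u$ with $u=u_j$, project the observation on

$$E_j=H_1\oplus\dots\oplus H_{u-1}\oplus\mathbb R\,s(u_{j+1}).$$

The risk at $f$ is $v_u\dim E_j+\operatorname{dist}(f,E_j)^2$. This is even, convex and continuous in $f$, so it suffices to bound the integrated risk at a point $f_{\omega'}$.

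The component of $f_{\omega'}$ in $H_u$ lies in $E_j$ unless $\omega'$ visits $u_j$ and not $u_{j+1}$. This happens for at most one $j$. By (6), the integrated risk is at most

$$\sum_{u\ge1}4^{1-u}+1+\sum_{u\ge1}d_u^{-1}<3.$$

(2) Draw $\omega$ by choosing each child uniformly. Condition on $u_j=u$ and on all the signs of $s(u_{j+1})$ except the $i$-th. Take one continuation of the ray for each value of that sign. The two continuations visit disjoint sets of nodes larger than $u$. By (6), the two signals are at squared distance at most $4v_u+v_u$.

By (4), the two mean squared errors in coordinate $i$ of $H_u$, at level $v_u$, have a sum of at least

$$4v_u\,P\big(\mathcal N(0,1)>\sqrt5/2\big)\ge v_u/2.$$

Averaging and summing over $i$ gives $E[r(F;f_\omega,v_u)\mid u_j=u]\ge d_uv_u/4$. Hence $\int r(F;f_\omega,v)\Lambda_{\omega,\ell}(dv)$ has expectation at least $\ell/4$. □

**3.3. A fixed law with heavy tails.** In Theorem 1 the unfavourable law changes with $n$. The conflict can also be produced by one fixed law.

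**Theorem 2.** *Let $\Sigma=\Sigma^\circ$. For every sequence of estimators $F_n(X,V)$ there is a law of $V\ge1$, with $E(V^p)<\infty$ for all $0<p<1$, such that*

$$\limsup_{n\to\infty}\mathbf R_n(F_n)/\mathbf M_n=\infty.$$

**3.4. The minimax risk over an arbitrary set.** Let $\Lambda^a$ be the image of $\Lambda$ under $v\mapsto av$. Define

$$\Gamma(\Lambda)=\inf_\mu\sup_{f\in\Sigma}\int Q_\mu(f,v)\,\Lambda(dv),$$

where $\mu$ ranges over the probabilities on $\Sigma$. This quantity depends on $\Sigma$ only through its distances.

**Theorem 3.** *For every compact $\Sigma$ and every finite $\Lambda$,*

$$\tfrac1{27}\,\Gamma(\Lambda^{1/4})\le M(\Lambda)\le3\,\Gamma(\Lambda^8).$$

*If $\Sigma$ is convex, then $\Gamma(\Lambda)/108\le M(\Lambda)\le24\,\Gamma(\Lambda)$.*

The upper bound is Lemma 2. The new point is the lower bound, which holds for every set and every mixing measure.

Let $B(f,r)$ be the closed ball, and let $N(r)$ be the number of balls of radius $r$ needed to cover $\Sigma$.

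**Corollary 1.** *Let $\Sigma$ be compact and let $P(V>x)=x^{-\gamma}$ for $x\ge1$, with $0<\gamma<1$. The following limits exist in $(0,\infty]$ and, with constants depending only on $\gamma$,*

$$\lim_nn^\gamma\,\mathbf M_n\asymp\inf_\mu\sup_{f\in\Sigma}\int_0^\infty r^{1-2\gamma}\Big(\log\frac1{\mu(B(f,r))}\Big)^\gamma dr,$$

$$\lim_nn^\gamma\,E\,m(V/n)\asymp\int_0^\infty r^{1-2\gamma}\big(\log N(r)\big)^\gamma dr.$$

*Remark 2.* For $\gamma=1/2$ these are the Fernique–Talagrand functional and Dudley's integral, and the first relation is the minimax form of the result of Zadik (2026). Delattre and Hoffmann found that $\mathbf M_n$ can be smaller than $E\,m(V/n)$. At this tail index, that gap is the classical gap between majorizing measures and entropy bounds.

## 4. The general case

We return to (1) and (2). Put

$$m_n=m(1/n),\qquad V^*=1\vee\sup_tV_t,\qquad\Phi^*=\sup_t\Phi(t,V),\qquad\chi(a)=\sup_{n\ge1}\frac{m(a/n)}{m_n}.$$

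For convex $\Sigma$, Lemma 1 gives $1\le\chi(a)\le a$ when $a\ge1$.

**Assumption A.** The processes $V>0$ and $\Phi(\cdot,V)\ge0$ have continuous paths, and $E[\Phi^*\chi(V^*)]<\infty$. □

In particular, $E[\Phi^*V^*]<\infty$ is enough.

**Theorem 4.** *Let $\Sigma$ be compact, convex and infinite-dimensional. There is a sequence of estimators $F_n$, depending only on $\Sigma$, such that for every $(\mathcal L(V),\Phi)$ satisfying Assumption A,*

$$\mathbf R_n(F_n)[\Phi]=\mathbf M_n[\Phi]+o(m_n).$$

*If also $P(\inf_t\Phi(t,V)>0)>0$, then $\mathbf R_n(F_n)[\Phi]/\mathbf M_n[\Phi]\to1$.*

*Remark 3.* For the bounded Sobolev classes of order $\beta$ used by Delattre and Hoffmann, $m(v)\asymp1\wedge v^{2\beta/(2\beta+1)}$. Thus $\chi(a)\le Ca^{2\beta/(2\beta+1)}$, and their Assumption C implies Assumption A. One sequence therefore attains the sharp constant of their Theorem 6 for all the laws and penalties considered there. This parallels sharp adaptation to smoothness (Efromovich and Pinsker, 1984), although $\mathcal L(V)$ cannot be estimated from the single draw of $V$.

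*Remark 4.* By Theorem 2, moments of all orders below one cannot replace the first moment for general convex sets. By Theorem 1, the convergence need not be uniform in the law.

## 5. Proofs

**5.1. Proof of Theorem 1: upper bound.** We first deal with a limited number of noise levels.

**Lemma 3.** *Let $\Sigma$ be convex, and let $A$ be a Borel set covered by $k$ intervals of the form $(2^{i-1},2^i]$. There is an estimator $F$ such that, for every $\Lambda$ carried by $A$,*

$$R(F,\Lambda)\le32M(\Lambda)+32k^2\int v\,\Lambda(dv).$$

*Proof.* Let $u_1,\dots,u_k$ be the right endpoints. For $p\in\{1,\dots,k\}^k$, put

$$\Lambda_p=\sum_i\frac{p_i}{m(2u_i)}\,\delta_{2u_i},$$

and choose $G_p$ with $R(G_p,\Lambda_p)\le2M(\Lambda_p)$.

When $v\in(u_i/2,u_i]$, raise the variance to $u_i$ and split into two observations of variance $2u_i$. Compute the $k^k$ estimators $G_p$ from the first. Combine them on the second by Lemma 2(1) with $\alpha=1/2$. This defines $F$, and for every $p$,

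$$r(F;f,v)\le2r(G_p;f,2u_i)+32k^2v.$$

Now let $\Lambda\ne0$ give mass $\lambda_i$ to the $i$-th interval, and put $\Lambda'=\sum_i\lambda_i\delta_{2u_i}$. Lemma 1 gives $M(\Lambda')\le4M(\Lambda)$. Set

$$\theta=k^{-1}\max_i\lambda_im(2u_i),\qquad p_i=1\vee\lceil\lambda_im(2u_i)/\theta\rceil\le k.$$

Then $k\theta\le M(\Lambda')$ and

$$\Lambda'\le\theta\Lambda_p\le\Lambda'+\theta\sum_i\frac{\delta_{2u_i}}{m(2u_i)}.$$

By subadditivity, $M(\theta\Lambda_p)\le2M(\Lambda')$. Hence $R(G_p,\Lambda')\le4M(\Lambda')\le16M(\Lambda)$, and the lemma follows. □

*Step 1: effective dimension.* By Lemma 1, $D(v)=m(v)/v$ is continuous and nonincreasing. The zero estimator and the projection on the affine hull of $\Sigma$ show that

$$D(v)\le d\wedge v^{-1}.\tag{7}$$

For $j\ge0$, let $I_j=\{v:2^j\le D(v)<2^{j+1}\}$. We ignore the empty $I_j$. Each other one has a largest element $z_j$, and $D(z_j)=2^j$. Lemma 1(2) with $a_j=2^{-j/4}/8$ gives

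$$\sum_j\int_{I_j}2^j\min(v,2^{-j/2}z_j)\,\Lambda(dv)\le256\,M(\Lambda).\tag{8}$$

Define the *critical levels* $K_j=\{v\in I_j:v>2^{-j/2}z_j\}$ and $K=\bigcup_jK_j$.

*Step 2: noncritical levels.* On $I_j\setminus K_j$, the integrand in (8) is $2^jv\ge m(v)/2$. On $\{D<1\}$ we have $m(v)\le\min(v,\Delta^2)$. Lemma 1(2) with the single level $z=\Delta^2$ and weight $1$ gives $\int\min(v,\Delta^2)\,d\Lambda\le28M(\Lambda)$. Therefore

$$\int_{K^c}m\,d\Lambda\le540\,M(\Lambda).$$

Outside $K$ we use $F^c$. Its contribution to the risk is at most $CM(\Lambda)$.

*Step 3: critical levels.* On $K_j$, the integrand in (8) is $2^{j/2}z_j\ge2^{j/2}v$. Thus

$$\sum_j2^{j/2}\int_{K_j}v\,\Lambda(dv)\le256\,M(\Lambda).\tag{9}$$

Let $J_0=0$, $J_1=64$ and $J_{b+1}=2^{J_b/8}$ for $b\ge1$. Form the blocks

$$A_b=\bigcup_{J_b\le j<J_{b+1}}K_j.$$

Each $K_j$ meets at most $j/2+2$ dyadic intervals, so $A_b$ is covered by $k_b=J_{b+1}^2$ of them. We have $k_0^2=2^{24}$, and $k_b^2=2^{J_b/2}$ for $b\ge1$. In all cases $k_b^2\le2^{24}2^{j/2}$ for the indices $j$ of block $b$.

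On $A_b$ we use the estimator of Lemma 3. By (9), each block contributes at most $CM(\Lambda)$ to the risk. The estimator is now defined at all levels, without reference to $\Lambda$ or $n$.

*Step 4: counting the blocks.* Let $\Lambda$ be carried by $[1/n,\infty)$. By (7), it charges only blocks with $2^{J_b}\le n\wedge d$. Since $J_{b+1}/64\ge2^{J_b/64}$ for $b\ge1$, there are at most $\log^*(n\wedge d)+2$ such blocks. Adding their contributions to that of Step 2 proves the bound. □

**5.2. Proof of Theorem 1: lower bound.** Put $N_\ell=1/v_{U_\ell}$. The measure $\Lambda_{\omega,\ell}$ is carried by $[1/N_\ell,\infty)$, and $\dim\Sigma_\ell^\circ\le2d_{U_\ell}\le N_\ell$. If $N_\ell\le n\wedge d$, the set $\Sigma^\circ_\ell$ is admissible, and Proposition 1 gives

$$\kappa_n(\Sigma_\ell^\circ)\ge\ell/12,\qquad\kappa_n(\Sigma^\circ)\ge\ell/12.$$

Next,

$$U_{\ell+1}=1+\sum_{u\le U_\ell}2^{d_u}\le2^{N_\ell},\qquad\text{so}\qquad N_{\ell+1}\le2^{2^{4N_\ell}+1}.$$

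Since $N_1=4$, induction gives $\log^*N_\ell\le4\ell$. Take the largest $\ell$ with $N_\ell\le n\wedge d$, or $\ell=0$ if there is none. Then $\log^*(n\wedge d)\le4(\ell+1)$. As $\kappa_n\ge1$ always, the bound follows. □

**5.3. Proof of Theorem 2.** For each $\ell$, write $U=U_\ell$ and set

$$n_\ell=1/v_{U+1},\qquad c_\ell=2^{2U^2}/n_\ell.$$

View $F_{n_\ell}$ as a function of $X$ and $v=V/n_\ell$, and choose a ray $\omega$ for it by Proposition 1(2). Let $\nu_\ell$ be the image of $c_\ell\Lambda_{\omega,\ell}$ under $v\mapsto n_\ell v$. Its atoms are at points at least $v_U/v_{U+1}\ge2^{4U^3}$. For $0\le p<1$,

$$\int y^p\,\nu_\ell(dy)=2^{2U^2}\sum_{j\le\ell}\frac{(n_\ell v_{u_j})^{p-1}}{d_{u_j}}\le2^{2U^2-4(1-p)U^3}.\tag{10}$$

Projection on $H_1\oplus\dots\oplus H_{U+1}$ and (6) give $m(1/n_\ell)\le2d_{U+1}/n_\ell=o(c_\ell)$.

We can therefore choose $\ell_1<\ell_2<\cdots$ growing so fast that:

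(i) the measures $\nu_{\ell_i}$ have total mass at most $1$;

(ii) $Y_i\,m(1/n_{\ell_i})\le c_{\ell_i}$, where $Y_i\ge1$ bounds the supports of the $\nu_{\ell_k}$ with $k<i$;

(iii) the measures $\nu_{\ell_k}$ with $k>i$ have total mass at most $c_{\ell_i}$.

Let $\mathcal L(V)$ be $\sum_i\nu_{\ell_i}$, with the remaining mass at $1$. By (10), all its moments of order below one are finite.

Take $n=n_{\ell_i}$ and use the subadditivity of $M$. The part $\nu_{\ell_i}$ contributes at most $3c_{\ell_i}$ to $\mathbf M_n$. The earlier parts and the atom at $1$ contribute at most $m(Y_i/n)\le c_{\ell_i}$. The later parts contribute at most $c_{\ell_i}$, since $m\le1$. Thus $\mathbf M_n\le5c_{\ell_i}$, whereas $\mathbf R_n(F_n)\ge c_{\ell_i}\ell_i/4$. The ratio is at least $\ell_i/20$. □

**5.4. Proof of Theorem 3.** The upper bound follows from Lemma 2(2), and the convex case follows from the general one by Lemma 1(1). The lower bound rests on the following inequality.

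**Lemma 4.** *For every prior $\pi$ on $\Sigma$ and every $v>0$,*

$$\int Q_\pi(f,v/4)\,\pi(df)\le27\,b_\pi(v).$$

*Proof.* Let $F$ be the Bayes estimator, and put $T(a)=\int P_{f,v}(\|F-f\|>a)\,\pi(df)$. Let $\pi_f$ be the probability proportional to $e^{-2\|g-f\|^2/v}\pi(dg)$, and set

$$q_f(a)=\pi_f\{g:\|g-f\|>3a\}.$$

The normalizing constant of $\pi_f$ is at least $e^{-8a^2/v}\pi(B(f,2a))$. For $f$ in the support of $\pi$, it follows that

$$q_f(a)\le\frac1{\pi(B(f,2a))}\int_{\|g-f\|>3a}e^{-\|g-f\|^2/v}\,\pi(dg).$$

Call $f$ good if $P_{f,v}(\|F-f\|\le a)\ge1/2$. The other points have prior mass at most $2T(a)$. For good $f$, the Cauchy–Schwarz inequality gives

$$\tfrac14\le e^{\|g-f\|^2/v}\,P_{g,v}(\|F-f\|\le a).$$

If $\|F-f\|\le a$ and $\|g-f\|>3a$, then $\|F-g\|>2a$. By Fubini's theorem,

$$\int_{\rm good}q_f(a)\,\pi(df)\le4\int\pi(dg)\,E_{g,v}\Big[\mathbb I_{\{\|F-g\|>2a\}}\int_{B(F,a)}\frac{\pi(df)}{\pi(B(f,2a))}\Big].$$

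The innermost integral is at most $1$, because $B(f,2a)\supset B(F,a)$ there. Hence

$$\int q_f(a)\,\pi(df)\le2T(a)+4T(2a).$$

Multiply by $18a$ and integrate over $a>0$. The left side becomes $\int Q_\pi(f,v/4)\,\pi(df)$ and the right side becomes $(18+9)\,b_\pi(v)$. □

We now use the inequality of Fan (1972). Let $\mathcal P$ be a compact convex subset of a Hausdorff topological vector space. If a real function $h(\mu,\pi)$ on $\mathcal P\times\mathcal P$ is continuous in $\mu$ and concave in $\pi$, then

$$\min_\mu\sup_\pi h(\mu,\pi)\le\sup_\pi h(\pi,\pi).$$

Take for $\mathcal P$ the probabilities on $\Sigma$ with the weak topology, and

$$h(\mu,\pi)=\iint Q_\mu(f,v/4)\,\Lambda(dv)\,\pi(df).$$

This is linear in $\pi$. It is continuous in $\mu$ by dominated convergence, since $Q_\mu\le\Delta^2$. The left side of Fan's inequality is $\Gamma(\Lambda^{1/4})$. The right side is at most $27M(\Lambda)$ by Lemma 4 and (5). □

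**5.5. Proof of Theorem 4.** The set $\Sigma$ contains cubes of every finite dimension $k$, and the minimax risk over a fixed $k$-dimensional cube is asymptotic to $k/n$. Hence $nm_n\to\infty$.

Let $b_\pi(w,\varphi)$ be the Bayes risk for variance function $w$ and loss $\int\varphi|F-f|^2$. The posterior mean is a Bayes rule for every $\varphi$, so $b_\pi$ is additive and positively homogeneous in $\varphi$. It is nondecreasing in both arguments. With $\pi'$ as in the proof of Lemma 1, for $a\ge1$,

$$b_\pi(aw,\varphi)=a\,b_{\pi'}(w,\varphi),\qquad E\,b_\pi(V/n,\Phi)\le\mathbf M_n[\Phi].\tag{11}$$

*Step 1: a countable family of problems.* Call *scheme* a finite list $S=(w_i,\varphi_i)_i$ of pairs of dyadic step functions with positive rational values. Put

$$M_n(S)=\sup_\pi\sum_ib_\pi(w_i/n,\varphi_i).$$

The minimax theorem provides estimators $G_{n,i}^S$ with

$$\sup_{f\in\Sigma}\sum_iE_{f,w_i/n}\int\varphi_i\,|G_{n,i}^S-f|^2\le M_n(S)+1/n.\tag{12}$$

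Fix an enumeration of the countably many pairs $(S,i)$. Choose integers $k_n\ge2$ tending to infinity so slowly that

$$\delta_n:=2^{k_n+2}k_n^4/n=o(m_n).$$

*Step 2: the estimator.* Given $V$, split $X$ with $\varepsilon=1/k_n$. From $X'$ compute the following candidates:

(i) $G_0$, obtained by raising the variance to the constant $2V^*/n$ and applying $F^c$;

(ii) $G_{n,i}^S$, computed after raising the variance to $w_i/n$, for each of the first $k_n$ pairs $(S,i)$ that satisfies $w_i\ge(1+1/k_n)V$.

If $V^*>k_n$, set $F_n=G_0$. Otherwise raise the variance of $X''$ to the constant $2k_n^2/n$. On each dyadic interval of length $2^{-k_n}$, combine the restrictions of the candidates by Lemma 2(1), using $X''$ and $\alpha=1/k_n$. This defines $F_n$.

Let $\varphi\ge0$ be constant on these intervals and let $G$ be any candidate. On $\{V^*\le k_n\}$, summing over the intervals gives

$$E_f^n\Big[\int\varphi|F_n-f|^2\,\Big|\,V\Big]\le\frac{k_n}{k_n-1}\Big(E_f^n\Big[\int\varphi|G-f|^2\,\Big|\,V\Big]+\delta_n\sup\varphi\Big).\tag{13}$$

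The unweighted conditional risk of $G_0$ is at most $8\chi(V^*)m_n$. Apply (13) with $G=G_0$ and $\varphi\equiv\Phi^*$. As soon as $\delta_n\le m_n$, we obtain for every path of $V$

$$E_f^n\Big[\int\Phi\,|F_n-f|^2\,\Big|\,V\Big]\le18\,\Phi^*\chi(V^*)\,m_n.\tag{14}$$

In particular $\mathbf M_n[\Phi]=O(m_n)$.

*Step 3: approximation of the law.* Fix $0<\eta<1$. By continuity, each path of $V$ admits step functions $w,\varphi$ of the above kind with

$$(1+\eta)V\le w\le(1+2\eta)V,\qquad\Phi\le\varphi\le\Phi+\eta/V^*.$$

There are countably many such pairs. We can thus find finitely many disjoint events $A_i\in\sigma(V)$ of positive probability, and pairs $(w_i,\varphi_i)$, such that these inequalities hold on $A_i$ and

$$E\big[\Phi^*\chi(V^*)\,\mathbb I_{(\bigcup_iA_i)^c}\big]\le\eta.$$

Choose rationals $q_i\in[P(A_i),(1+\eta)P(A_i)]$ and let $S=(w_i,q_i\varphi_i)_i$. For every $\pi$,

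$$\sum_iq_i\,b_\pi(w_i/n,\varphi_i)\le(1+\eta)\,E\,b_\pi\big((1+2\eta)V/n,\ \Phi+\eta/V^*\big).$$

Use (11) with $a=1+2\eta$, together with $b_{\pi'}(V/n,1)\le m(V^*/n)\le V^*m_n$. This gives

$$M_n(S)\le(1+2\eta)^2\big(\mathbf M_n[\Phi]+\eta m_n\big).\tag{15}$$

*Step 4: conclusion.* For large $n$, the following hold on each $A_i$: $V^*\le k_n$, the estimator $G^S_{n,i}$ is a candidate, and $\varphi_i$ is constant on the intervals used in (13). Given $V$, this candidate has the law it has under $P_{f,w_i/n}$.

Apply (13) on the $A_i$ and (14) elsewhere, and then use (12). We get

$$\mathbf R_n(F_n)[\Phi]\le(1+o(1))M_n(S)+18\eta\,m_n+o(m_n).$$

Combine this with (15) and $\mathbf M_n[\Phi]=O(m_n)$. Letting $n\to\infty$ and then $\eta\to0$ proves the first assertion.

Under the additional hypothesis, there is $a\in(0,1)$ such that the event $\{\inf_t\Phi\ge a,\ \inf_tV_t\ge a\}$ has probability $q>0$. By (11) and Lemma 1,

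$$\mathbf M_n[\Phi]\ge qa\,m(a/n)\ge qa^2m_n.$$

The second assertion follows. □

## 6. Appendix

We prove Corollary 1. Let $\Lambda_\infty(dv)=\gamma v^{-\gamma-1}dv$. The measure $n^\gamma\mathcal L(V/n)$ is the restriction of $\Lambda_\infty$ to $(1/n,\infty)$, so both limits exist by monotonicity. Call the first one $L$. By (5), $L\ge m(\Delta^2)\Delta^{-2\gamma}\ge\Delta^{2-2\gamma}/7$.

*The first limit.* For any $A$, the sets

$$\Big\{\mu:\sup_f\int_\varepsilon^\infty Q_\mu(f,v)\,\Lambda_\infty(dv)\le A\Big\}$$

are compact and decrease as $\varepsilon\downarrow0$. Hence $\Gamma$ of the restricted measures increases to $\Gamma(\Lambda_\infty)$. Dilations multiply $\Lambda_\infty$ by a constant, so Theorem 3 gives $L\asymp\Gamma(\Lambda_\infty)$.

Fix $\mu$ and $f$, and let $\psi$ be as in Lemma 2. A change of variable and Fubini's theorem give

$$\int Q_\mu(f,v)\,\Lambda_\infty(dv)=2^\gamma\gamma(1-\gamma)\int_0^\infty\psi(s)\,s^{\gamma-2}ds.$$

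Put $h(r)=-\log\mu(B(f,r))$ and $\varrho(s)=\inf\{r>0:h(r)\le sr^2\}\le\Delta$. For every $r$,

$$e^{-h(r)-sr^2}\le e^{-\psi(s)}\le e^{-h(r)}+e^{-sr^2}.$$

Letting $r$ tend to $\varrho(s)$ from either side yields

$$\frac{\psi(s)}{2s}\le\varrho(s)^2\le\frac{\psi(s)}s+\min(\Delta^2,1/s).$$

Moreover,

$$\int_0^\infty\varrho(s)^2s^{\gamma-1}ds=\frac2\gamma\int_0^\infty r^{1-2\gamma}h(r)^\gamma\,dr.\tag{16}$$

The term $\min(\Delta^2,1/s)$ contributes $C_\gamma\Delta^{2-2\gamma}\le7C_\gamma L$. This proves the first relation.

*The second limit.* Lemma 2(1), applied to a net, gives $m(v)\le2r^2+8v\log N(r)$. Define $\varrho$ with $h=\log N$. Then $m(1/s)\le10\varrho(s)^2$, and (16) gives the upper bound.

For the lower bound, let $\Pi(r)$ be the largest number of points of $\Sigma$, at mutual distances greater than $r$, in a ball of radius $2r$. Then $N(r)\le N(2r)\Pi(r)$. Fano's inequality, or (4) when $\Pi(r)=2$, gives

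$$m(v)\ge cr^2\quad\text{whenever }\Pi(r)\ge2\text{ and }v\ge32r^2/\log\Pi(r).$$

Let $r$ and $r'$ range over powers of two. A sum of distinct $r^2$ is at most $4/3$ times its largest term, so

$$\int m\,d\Lambda_\infty\ge c_\gamma\sum_rr^{2-2\gamma}\big(\log\Pi(r)\big)^\gamma.$$

Finally, $(\log N(r))^\gamma\le\sum_{r'\ge r}(\log\Pi(r'))^\gamma$. Multiplying by $r^{2-2\gamma}$ and summing over $r$ shows that the last series dominates the entropy integral, up to a constant depending on $\gamma$. □
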